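# A Short Proof of a Corrected Convergence Bound for Sample Average Approximation of Expected Value Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Ahmed stated an exponential bound on the probability that the sample average approximation (SAA) of an expected value constraint misrepresents the feasible region by more than a tolerance $\epsilon$. They assume a compact decision set, a random Lipschitz modulus, and moment generating functions that are finite near zero. We show that the bound is false as stated. Under the same assumptions, we prove it with its original constants for all $\epsilon$ up to a problem-dependent threshold $\epsilon_0$, and for every $\epsilon>0$ once $\epsilon^2$ in the exponent is replaced by $\epsilon\min\{\epsilon,\epsilon_0\}$. The proof tests the sampling error at one random point and applies the Cauchy–Schwarz inequality. It needs no net, no union bound over decisions, and no tail estimate for the Lipschitz modulus.

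*Key words:* Sample average approximation; Expected value constraint; Convergence rate; Sample size; Uniform deviation

## 1 Introduction

This note concerns the stochastic program

$$\min_{x\in X}\{f(x):\ g(x):=\mathbb E[G(x,\omega)]\le q\},\tag{1}$$

in which $X\subset\mathbb R^k$ and $\omega$ is a random vector with values in $\Omega$. Limits on expected recourse cost or on conditional value-at-risk can be written in this way. The SAA method draws independent copies $\omega_1,\dots,\omega_N$ of $\omega$ and replaces $g$ by $g_N(x):=N^{-1}\sum_{n=1}^NG(x,\omega_n)$. To compare the two feasible regions, put

$$X^{\pm\epsilon}:=\{x\in X:g(x)\le q\pm\epsilon\},\qquad X_N^0:=\{x\in X:g_N(x)\le q\}.$$

The main theorem of Wang and Ahmed [10, Proposition 2] treats an infinite compact set $X$ of diameter $D$. It assumes that $G(\cdot,\omega)$ is Lipschitz with a modulus $\phi(\omega)$ of mean $\Phi$, and that $\phi(\omega)$ and each $G(x,\omega)$ have moment generating functions (MGFs) that are finite near zero. The claim is that, for every $\epsilon>0$,

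$$\Pr\{X^{-\epsilon}\subseteq X_N^0\subseteq X^\epsilon\}\ \ge\ 1-2\left(1+\frac{D^k}{\nu^k}\right)e^{-N\epsilon^2/(8\sigma^2)},\tag{2}$$

where

$$\nu:=(4\Phi/\epsilon+1)^{-1},\qquad \sigma^2:=\max\Big\{\operatorname{Var}[\phi(\omega)],\ \sup_{x\in X}\operatorname{Var}[G(x,\omega)]\Big\}.\tag{3}$$

A sample size estimate is then read off from (2).

**This claim is false for unrestricted $\epsilon$, so it cannot be proved verbatim.** The argument in [10] bounds the large deviations rate function $I(u)$ of a centered variable from below by $u^2$ divided by twice the variance. Finiteness of the MGF does not imply this. A centered standard exponential variable has $I(u)=u-\log(1+u)<u^2/2$ for every $u>0$.

In this paper we keep the assumptions of [10] and prove that (2) holds exactly as written, for all $N$, whenever $\epsilon$ is at most a problem-dependent threshold $\epsilon_0$. For larger $\epsilon$ it holds with $\epsilon\epsilon_0$ in place of $\epsilon^2$. Counterexamples show that the linear growth in $\epsilon$ cannot be improved in general, and that $\epsilon_0$ cannot be chosen from $k,D,\Phi,\sigma$ alone.

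The simplest earlier proofs that we know are the discretization arguments of Shapiro and Xu [9], Wang and Ahmed [10], and Shapiro, Dentcheva and Ruszczyński [8]. They build a net and estimate its size, prove a separate tail bound for the sample mean of $\phi$, match the mesh to that bound, and sum tail probabilities over the net. These steps are needed because the mesh is fixed before the sample is drawn. A single random test point serves all radii at once, so the radius may depend on the sample. The four steps then reduce to a ratio of two volumes and the Cauchy–Schwarz inequality, and this part of the proof uses only the $k$th moment of $\phi$.

Several ingredients have precedents. Bounding a random maximum through the measure of the set where the function is nearly maximal goes back to Salem and Zygmund [7]; see also Kahane [2, Chapter 6] and the clumping heuristic of Aldous [1]. Mei, Bai and Montanari [5] control a random Lipschitz constant by a moment within a net argument. Kleywegt, Shapiro and Homem-de-Mello [3] use a quadratic lower bound on the rate function for small tolerances, and a sub-Gaussian hypothesis is the usual way to obtain one for all tolerances [8]. Oliveira and Thompson [6] and Lew, Bonalli and Pavone [4] obtain other SAA bounds for stochastic constraints by chaining, which is a longer route. Our contribution is the short argument of Lemma 1 below and the corrected form of (2).

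Section 2 contains the proof and a variant for sub-Gaussian constraints. Section 3 gives the counterexamples, and Section 4 concludes.

## 2 Convergence Results

The only tail estimate we need is Chernoff's. Let $U_1,\dots,U_N$ be independent copies of $U$, and suppose $\mathbb E[e^{\pm sU}]\le e^{c}$ for some $s>0$. Markov's inequality applied to $\exp(\pm s\sum_nU_n)$ gives

$$\Pr\Big\{\Big|N^{-1}\sum_{n=1}^NU_n\Big|>a\Big\}\le 2e^{-N(sa-c)}.\tag{4}$$

### 2.1 The General Case

Fix any norm on $\mathbb R^k$. The assumptions are those of [10], with the same labels. We allow $X$ to be finite or infinite.

- **(C1)** $X\subset\mathbb R^k$ is compact, with diameter $D>0$.
- **(C2)** Each $G(x,\cdot)$ is measurable and integrable.
- **(C3)** For each $x\in X$, the MGF of $G(x,\omega)-g(x)$ is finite near zero.
- **(C4)** An integrable $\phi:\Omega\to\mathbb R_+$, with mean $\Phi$, satisfies $|G(x_1,\omega)-G(x_2,\omega)|\le\phi(\omega)\|x_1-x_2\|$ for all $x_1,x_2\in X$ and $\omega\in\Omega$.
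- **(C5)** The MGF of $\phi(\omega)$ is finite near zero.

Fix $x_0\in X$ and write

$$Z_N:=g_N-g,\qquad p_N(\epsilon):=\Pr\Big\{\max_{x\in X}|Z_N(x)|>\epsilon\Big\},\qquad m:=\big(\mathbb E[\phi(\omega)^k]\big)^{1/k}.$$

Assumption (C5) makes $m$ finite. If $|Z_N|\le\epsilon$ throughout $X$, then $X^{-\epsilon}\subseteq X_N^0\subseteq X^\epsilon$. It therefore suffices to bound $p_N(\epsilon)$.

We first reduce the uniform error to the error at a single point.

**Lemma 1** *Suppose (C1), (C2) and (C4) hold and $m<\infty$. Then for all $\epsilon>0$ and $N\ge1$,*

$$p_N(\epsilon)^2\le\Big[1+(32Dm/\epsilon)^k\Big]\,\sup_{x\in X}\Pr\{|Z_N(x)|>3\epsilon/4\}.$$

**Proof.** Independently of the sample, draw $Y$ uniformly from the ball of radius $2D$ about $x_0$. Let $\xi$ be a point of $X$ nearest to $Y$, with ties broken lexicographically so that $\xi$ is measurable. For every $x\in X$ we have $\|\xi-x\|\le2\|Y-x\|$. Comparing the volumes of two balls gives $\Pr\{\|\xi-x\|\le r\}\ge(r/(4D))^k$ for $r\le2D$, and for larger $r$ this probability is one. Hence

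$$\Pr\{\|\xi-x\|\le r\}\ge\big[1+(4D/r)^k\big]^{-1}\qquad(x\in X,\ 0<r\le\infty).\tag{5}$$

By (C4), $Z_N$ is Lipschitz with constant $L:=\Phi+N^{-1}\sum_n\phi(\omega_n)$. Put

$$R:=1+(16DL/\epsilon)^k,\qquad Q:=\Pr\{|Z_N(\xi)|>3\epsilon/4\mid\omega_1,\dots,\omega_N\}.$$

Consider a sample for which $|Z_N(x)|>\epsilon$ at some $x$. Then $|Z_N|>3\epsilon/4$ at all points of $X$ within distance $\epsilon/(4L)$ of $x$, so (5) gives $RQ\ge1$. By the Cauchy–Schwarz inequality,

$$p_N(\epsilon)^2\le\Big(\mathbb E\sqrt{RQ}\Big)^2\le\mathbb E[R]\,\mathbb E[Q].\tag{6}$$

Minkowski's inequality gives $(\mathbb E[L^k])^{1/k}\le\Phi+m\le2m$, so $\mathbb E[R]\le1+(32Dm/\epsilon)^k$. Since $\xi$ is independent of the sample, $\mathbb E[Q]\le\sup_x\Pr\{|Z_N(x)|>3\epsilon/4\}$. $\square$

The next lemma is the standard estimate at a single point, and it replaces the faulty step in [10]. Let $\sigma$ be as in (3). We may assume $\sigma>0$. Otherwise $Z_N$ almost surely vanishes on a countable dense subset of $X$, and hence on all of $X$.

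**Lemma 2** *Suppose (C1)–(C5) hold and $\sigma>0$. Then $\sigma<\infty$, and there is $\epsilon_1>0$ such that, for all $x\in X$, $N\ge1$, $\epsilon>0$ and $0<\delta\le\min\{\epsilon,\epsilon_1\}$,*

$$\Pr\{|Z_N(x)|>3\epsilon/4\}\le2e^{-N\epsilon\delta/(4\sigma^2)}.$$

**Proof.** By (C4), every $U_x:=G(x,\omega)-g(x)$ satisfies

$$|U_x|\le V:=|U_{x_0}|+D(\phi(\omega)+\Phi).$$

By (C3) and (C5), the MGF of $V$ is finite near zero. Thus $\sigma<\infty$, and $\mathbb E[V^3e^{sV}]$ is bounded for small $s$. Since $e^u\le1+u+u^2/2+|u|^3e^{|u|}/6$, there is $s_0>0$, independent of $x$, such that

$$\mathbb E[e^{\pm sU_x}]\le1+\frac{\sigma^2s^2}{2}+\frac{s^3}{6}\mathbb E[V^3e^{sV}]\le e^{9\sigma^2s^2/16}\qquad(0<s\le s_0).$$

Set $\epsilon_1:=3\sigma^2s_0/2$, and apply (4) with $a=3\epsilon/4$ and $s=2\delta/(3\sigma^2)$. Then

$$sa-c=\frac{\epsilon\delta}{2\sigma^2}-\frac{\delta^2}{4\sigma^2}\ge\frac{\epsilon\delta}{4\sigma^2}.\qquad\square$$

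**Proposition 1** *Suppose (C1)–(C5) hold. Define $\nu$ and $\sigma$ by (3), and assume $\sigma>0$. There is $\epsilon_0>0$, depending only on $X$, $G$, $\phi$ and the law of $\omega$, such that the following hold for every $\epsilon>0$.*

*(1) Convergence rate: for all $N\ge1$,*

$$\Pr\{X^{-\epsilon}\subseteq X_N^0\subseteq X^\epsilon\}\ge1-2\left(1+\frac{D^k}{\nu^k}\right)\exp\left(-\frac{N\epsilon\min\{\epsilon,\epsilon_0\}}{8\sigma^2}\right).$$

*(2) Sample size: for $\beta\in(0,1)$, this probability is at least $1-\beta$ whenever*

$$N\ge\frac{8\sigma^2}{\epsilon\min\{\epsilon,\epsilon_0\}}\log\left[\frac2\beta\left(1+\frac{D^k}{\nu^k}\right)\right].$$

*For $\epsilon\le\epsilon_0$ these are exactly the two conclusions of [10, Proposition 2].*

**Proof.** The two lemmas give, for $0<\delta\le\min\{\epsilon,\epsilon_1\}$,

$$p_N(\epsilon)\le A(\epsilon)\,e^{-N\epsilon\delta/(8\sigma^2)},\qquad A(\epsilon):=\big[2+2(32Dm/\epsilon)^k\big]^{1/2}.\tag{7}$$

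It remains only to compare constants. Decrease $\epsilon_1$ so that $2m\epsilon_1\le D\Phi^2$. This is possible even if $\Phi=0$, because then $m=0$. Choose $\theta\in(0,1]$ with $A(\epsilon_1)^\theta\le2$, and set $\epsilon_0:=\theta\epsilon_1$.

If $\epsilon\le\epsilon_1$, then $32Dm/\epsilon\le(4D\Phi/\epsilon)^2\le(D/\nu)^2$, so $A(\epsilon)\le2(1+D^k/\nu^k)$. Statement (1) follows from (7) with $\delta=\epsilon$.

If $\epsilon>\epsilon_1$, then $A(\epsilon)\le A(\epsilon_1)$, and (7) with $\delta=\epsilon_1$ gives

$$p_N(\epsilon)\le p_N(\epsilon)^\theta\le2e^{-N\epsilon\epsilon_0/(8\sigma^2)}.$$

This proves (1) in the remaining case. Statement (2) follows by solving for $N$. $\square$

When $\Phi>0$, the intermediate bound (7) is stronger than (2) for small $\epsilon$: its prefactor has order $\epsilon^{-k/2}$ rather than $\epsilon^{-k}$.

### 2.2 Sub-Gaussian Constraints

If the constraint function is sub-Gaussian, the exponent is quadratic for every tolerance, and (C5) can be weakened to a moment condition.

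**Proposition 2** *Suppose (C1), (C2) and (C4) hold and $m<\infty$. Suppose also that, for some $\tau>0$,*

$$\mathbb E\big[e^{s(G(x,\omega)-g(x))}\big]\le e^{\tau^2s^2/2}\qquad(x\in X,\ s\in\mathbb R).$$

*Then for all $\epsilon>0$ and $N\ge1$, with $A(\epsilon)$ as in (7),*

$$\Pr\{X^{-\epsilon}\subseteq X_N^0\subseteq X^\epsilon\}\ge1-A(\epsilon)\,e^{-9N\epsilon^2/(64\tau^2)}.$$

**Proof.** Inequality (4) with $s=3\epsilon/(4\tau^2)$ gives $\Pr\{|Z_N(x)|>3\epsilon/4\}\le2e^{-9N\epsilon^2/(32\tau^2)}$ for every $x\in X$. Apply Lemma 1. $\square$

## 3 Counterexamples

In both examples, $X=[0,1]$, $G(x,\omega)=x+\omega$, $\phi\equiv1$ and $\operatorname{Var}[\omega]=1$. Assumptions (C1)–(C5) hold, with $k=D=\Phi=\sigma=1$. Take $q=\mathbb E[\omega]+\epsilon$. Then $0\in X^{-\epsilon}$, so the inclusion $X^{-\epsilon}\subseteq X_N^0$ fails whenever $N^{-1}\sum_n\omega_n>q$. Inequality (2) would therefore imply

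$$\Pr\Big\{N^{-1}\sum_{n=1}^N\omega_n>q\Big\}\le(4+8/\epsilon)\,e^{-N\epsilon^2/8}.\tag{8}$$

**Example 1 (the exponent can be linear in $\epsilon$).** Let $\omega$ be exponential with mean one. The left side of (8) is at least

$$\Pr\{\omega_1>N(1+\epsilon)\}=e^{-N(1+\epsilon)}.$$

For $\epsilon=12$, (8) would give $e^{-13N}\le\frac{14}{3}e^{-18N}$, which is false for every $N\ge1$. Taking $\beta=\frac{14}3e^{-18N}$ refutes the sample size estimate of [10] as well. For general $\epsilon$, the lower bound shows that no exponential rate in $N$ larger than $1+\epsilon$ is possible in this problem.

**Example 2 (the threshold depends on more than $k,D,\Phi,\sigma$).** Fix any $\epsilon>0$. For $\rho\in(0,1)$, let $\omega$ equal $h:=[\rho(1-\rho)]^{-1/2}$ with probability $\rho$, and zero otherwise. Put $a:=\rho+\epsilon/h$, and take $\rho$ small enough that $a<1$. The event in (8) occurs when the first $\lfloor Na\rfloor+1$ observations are all nonzero. Its probability is therefore at least

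$$\rho^{Na+1}=\rho\,e^{-Na\log(1/\rho)}.$$

As $\rho\to0$ we have $a\log(1/\rho)\to0$, so we can fix $\rho$ with $a\log(1/\rho)<\epsilon^2/8$. Then (8) fails for all large $N$. Thus every tolerance $\epsilon>0$ violates (2) in some problem with bounded $G$ and $k=D=\Phi=\sigma=1$.

## 4 Conclusions

Under (C1)–(C5), the convergence rate and sample size estimate of Wang and Ahmed hold with their original constants up to a problem-dependent tolerance $\epsilon_0$. Beyond it they can fail, and they hold with $\epsilon\epsilon_0$ in place of $\epsilon^2$. The passage from one decision to all decisions requires only a random test point and inequality (6). For sub-Gaussian constraints, the same argument gives a quadratic exponent at every tolerance, provided the Lipschitz modulus has a finite $k$th moment.
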